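\documentclass[12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\usepackage{geometry}

\newcommand{\A}{\boldsymbol{A}}
\newcommand{\ai}{\boldsymbol{a}_i}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\cc}{\boldsymbol{c}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\lo}{\underline{\boldsymbol{X}}}
\newcommand{\up}{\overline{\boldsymbol{X}}}
\newcommand{\LL}{\boldsymbol{L}}
\newcommand{\UU}{\boldsymbol{U}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}}

\begin{document}

\begin{frontmatter}

\title{\textbf{A short resolution of the max-min fuzzy relational equalities that generalize the vertex cover problem}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper concerns linear optimization over the system $\max_j\min\{a_{ij},x_i,x_j\}=b_i$, $i=1,\dots,n$. Ghodousian and Mollakazemiha described its solution set as an explicit finite union of closed convex cells, by resolving three types of equations separately. A short and self-contained proof of their theorem is given here, with exactly the same cells. The variable $x_i$ is factored out of the $i$th equation, which is then read as two inequalities, so that one argument serves all three types. Their feasibility criterion, their formula for a global optimum and the vertex cover case follow, and their seven simplification rules reduce to two. A small example illustrates the results.
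\end{abstract}

\end{frontmatter}

\section{Introduction}

Fuzzy relational equations (FRE) go back to Sanchez [9], who found the greatest solution of a consistent max-min system
\begin{equation}\label{classical}
\max_{j}\min\{a_{ij},x_j\}=b_i\qquad\text{for all } i.
\end{equation}
The whole solution set of a finite system was described by Czoga{\l}a, Drewniak and Pedrycz [1] and by Higashi and Klir [6]. It is the union of the cells between finitely many minimal solutions and the greatest one. Fang and Li [2] minimized a linear function over this set, treating the variables according to the signs of their costs. Later variants include systems made of two opposite relational inequalities [4] and bipolar equations [3,7].

Ghodousian and Mollakazemiha [5] introduced a variant in which each term contains two variables:
\begin{equation}\label{problem}
\min\ \cc^T\x\qquad\text{subject to}\qquad \A\otimes\x=\bb,\quad \x\in[0,1]^n .
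\end{equation}
Here $\A=(a_{ij})\in[0,1]^{n\times n}$, $\bb\in[0,1]^n$ and $\cc\in\mathbb{R}^n$, and the constraints are
\begin{equation}\label{row}
\ai\otimes\x:=\max_{j\in I}\min\{a_{ij},x_i,x_j\}=b_i,\qquad i\in I=\{1,\dots,n\}.
\end{equation}
As in [5], a rectangular system is first made square by padding with zeros. The main theorem of that paper [5, Theorem 2] lists finitely many cells whose union is the feasible region. The feasibility criterion and the optimization algorithm both rest on it.

The only earlier proof known to us is the one in [5]. It divides the equations into three types according to the sign of $a_{ii}-b_i$. A six-part lemma examines a solution according as $x_i=b_i$ or $x_i>b_i$. A second lemma resolves an equation of each type by two inclusions, and a third intersects the solution sets within each type. The three resulting sets are then intersected.

The proof below needs none of these intermediate results. Once $x_i$ is factored out, each of the inequalities $\ai\otimes\x\ge b_i$ and $\ai\otimes\x\le b_i$ is solved in one line, whatever the value of $a_{ii}$. The diagonal entry matters only at the end, where it makes some of the bounds redundant.

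The ingredients are elementary, and their origins are as follows. The theorem and its bounding vectors are due to [5]. Separating an equation into two inequalities is the standard approach to \eqref{classical}, and the vector $\up(i,2)$ below is Sanchez's upper bound for the $i$th row of \eqref{classical}. The disjunctive and conjunctive normal forms of lattice polynomials [8, Proposition 5] also imply that the feasible region is some finite union of cells, although this alone does not identify the cells of [5]. Our contribution is the observation that, after the factorization, the classical approach yields precisely those cells. No cited result is used in the proofs.

Section 2 contains the complete proof of the main theorem. Sections 3, 4 and 5 deduce the simplification rules, the optimal solution and the vertex cover case, respectively. Section 6 works through an example.

\section{Feasible solutions set}

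Let $S(\A,\bb)$ be the feasible region of Problem \eqref{problem}. Inequalities, maxima and minima of vectors are taken componentwise. The cell $[\boldsymbol{Y},\boldsymbol{Z}]$ is the set $\{\x:\boldsymbol{Y}\le\x\le\boldsymbol{Z}\}$, which may be empty.

\head{Definition 1.} For $i,j\in I$, let $J_i=\{k\in I:a_{ik}\ge b_i\}$, and define three vectors:
\begin{itemize}
\item $\lo(i,j)$ has $b_i$ in positions $i$ and $j$, and $0$ elsewhere;
\item $\up(i,1)$ has $b_i$ in position $i$, and $1$ elsewhere;
\item $\up(i,2)$ has $b_i$ in each position $k$ with $a_{ik}>b_i$, and $1$ elsewhere.
\end{itemize}

\head{Definition 2.} Let $P=\prod_{i\in I}P_i$ and $Q=\prod_{i\in I}Q_i$, where
\[
P_i=\begin{cases}\{i\}& a_{ii}\ge b_i,\\ J_i& a_{ii}<b_i,\end{cases}
\qquad\qquad
Q_i=\begin{cases}\{1\}& a_{ii}> b_i,\\ \{1,2\}& a_{ii}\le b_i.\end{cases}
\]
For $p\in P$ and $q\in Q$, put $\LL(p)=\max_{i\in I}\lo(i,p_i)$ and $\UU(q)=\min_{i\in I}\up(i,q_i)$.

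\head{Theorem 1} ([5, Theorem 2]). For all $\A$ and $\bb$,
\[
S(\A,\bb)=\bigcup_{p\in P}\ \bigcup_{q\in Q}\ [\LL(p),\UU(q)].
\]

\head{Proof.} Let $\x\in[0,1]^n$ and $i\in I$. Since $x_i$ occurs in every term of \eqref{row},
\[
\ai\otimes\x=\min\Bigl\{x_i,\ \max_{j\in I}\min\{a_{ij},x_j\}\Bigr\}.
\]
A minimum of two numbers is at least $b_i$ iff both are, and is at most $b_i$ iff one of them is. Hence
\begin{align}
\ai\otimes\x\ge b_i
&\iff x_i\ge b_i,\ \text{and } x_j\ge b_i\text{ for some } j\in J_i\notag\\
&\iff \x\ge\lo(i,j)\text{ for some } j\in J_i,\label{lower}\\[4pt]
\ai\otimes\x\le b_i
&\iff x_i\le b_i,\ \text{or } x_j\le b_i\text{ for all $j$ with } a_{ij}>b_i\notag\\
&\iff \x\le\up(i,t)\text{ for some } t\in\{1,2\}.\label{upper}
\end{align}
If $a_{ii}\ge b_i$, then $i\in J_i$ and $\lo(i,i)\le\lo(i,j)$ for all $j$, so $P_i$ may replace $J_i$ in \eqref{lower}. If $a_{ii}>b_i$, then $\up(i,2)\le\up(i,1)$, so $Q_i$ may replace $\{1,2\}$ in \eqref{upper}. Thus $\x\in S(\A,\bb)$ iff there are $p\in P$ and $q\in Q$ with $\lo(i,p_i)\le\x\le\up(i,q_i)$ for every $i$, that is, with $\LL(p)\le\x\le\UU(q)$. \hfill$\square$

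\head{Remark 1.} Theorem 1 differs from the statement in [5] only in notation, and in omitting the hypothesis $S(\A,\bb)\ne\varnothing$. Let $I_1$, $I_2$ and $I_3$ consist of the indices with $a_{ii}>b_i$, $a_{ii}=b_i$ and $a_{ii}<b_i$, respectively. The cells in [5] are indexed by triples $(\underline e,e',e'')$, where $\underline e\in\prod_{i\in I_3}J_i$, $e'\in\{1,2\}^{I_2}$ and $e''\in\{1,2\}^{I_3}$. These triples correspond bijectively to our pairs $(p,q)$ through $\underline e=p|_{I_3}$, $e'=q|_{I_2}$ and $e''=q|_{I_3}$, since the other entries of $p$ and $q$ are fixed. Grouping the terms of $\LL(p)$ and $\UU(q)$ by $I_1,I_2,I_3$ gives, in the notation of [5, Definition 9],
\[
\LL(p)=\max\{\lo_1,\lo_2,\lo_3(\underline e)\},\qquad
\UU(q)=\min\{\up_1,\up_2(e'),\up_3(e'')\}.
\]
An empty maximum is read as $\mathbf 0$ and an empty minimum as $\mathbf 1$.

\head{Definition 3.} A pair $(p,q)\in P\times Q$ is \emph{admissible} if $\LL(p)\le\UU(q)$. Let $T$ be the set of admissible pairs.

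\head{Corollary 1} ([5, Theorem 3]). Problem \eqref{problem} is feasible iff $T\ne\varnothing$.

\head{Proof.} The cell $[\LL(p),\UU(q)]$ is nonempty iff $(p,q)\in T$. \hfill$\square$

\head{Remark 2.} By Theorem 1, every minimal solution is some $\LL(p)$ and every maximal solution is some $\UU(q)$, with $(p,q)\in T$. The converse, asserted in the text after [5, Theorem 2], can fail. For $n=1$ and $a_{11}=b_1=0$, the two cells are $[0,0]$ and $[0,1]$, and the upper endpoint of the first is not maximal.

\section{Simplification rules}

Some choices can be discarded before the cells are enumerated.

\head{Lemma 1.} The following deletions remove no admissible pair.

\noindent\textbf{(Rule A)} If $a_{ij}>b_i$ and $b_j>b_i$ for some $j$, delete $2$ from $Q_i$.

\noindent\textbf{(Rule B)} If $Q_j=\{1\}$, initially or after Rule A, and $b_j<b_i$, delete $j$ from $P_i$.

\head{Proof.} Let $(p,q)\in T$. If $q_i=2$ and $a_{ij}>b_i$, then $b_j\le\LL(p)_j\le\UU(q)_j\le b_i$. This proves Rule A. If $p_i=j$ and $q_j=1$, then $b_i\le\LL(p)_j\le\UU(q)_j\le b_j$. This proves Rule B. \hfill$\square$

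\head{Remark 3.} Lemma 1 contains the seven rules of [5]. For $i\in I_2$, Rule A is Rule 1 when $j\in I_1\cup I_2$ and Rule 4 when $j\in I_3$. For $i\in I_3$, it gives Rules 2 and 5 in the same way. The parts of Rules 1 and 2 that would delete the choice $1$ never apply, because $\max\{\lo_1,\lo_2\}\le\bb\le\up(i,1)$. Rules 3, 6 and 7 are Rule B with $j$ in $I_1$, $I_2$ and $I_3$, respectively.

\section{Optimal solutions}

As in [2,5], a linear function is minimized over a cell one coordinate at a time.

\head{Definition 4.} For $(p,q)\in T$, define the vector $\x(p,q)$ by
\[
\x(p,q)_j=\begin{cases}\LL(p)_j& c_j\ge0,\\ \UU(q)_j& c_j<0.\end{cases}
\]

\head{Theorem 2} ([5, Theorem 4]). If $(p^*,q^*)$ minimizes $\cc^T\x(p,q)$ over $T$, then $\x(p^*,q^*)$ is a global optimum of Problem \eqref{problem}.

\head{Proof.} The vector $\x(p,q)$ belongs to $[\LL(p),\UU(q)]$ and minimizes each term $c_jx_j$ on that cell. By Theorem 1, the union of these cells over $T$ is the feasible region. \hfill$\square$

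\medskip
For a maximization problem, the two cases of Definition 4 are interchanged.

\head{Corollary 2.} If $\bb=\mathbf 0$, then Problem \eqref{problem} has a binary optimal solution. Moreover, every optimal solution $\x^*$ has $x_j^*\in\{0,1\}$ for each $j$ with $c_j\ne0$.

\head{Proof.} The zero vector is feasible, and all vectors in Definition 1 are binary. So $T\ne\varnothing$ and every $\x(p,q)$ is binary, and Theorem 2 gives the first claim. An optimal $\x^*$ lies in some cell $[\LL(p),\UU(q)]$ and minimizes $\cc^T\x$ there. This forces $x_j^*=\x(p,q)_j$ whenever $c_j\ne0$. \hfill$\square$

\head{Remark 4.} Corollary 2 corresponds to [5, Theorem 5], whose assumption that $\A$ is binary is not needed. The condition $c_j\ne0$ is absent there but cannot be omitted: for $n=1$ and $a_{11}=b_1=c_1=0$, every point of $[0,1]$ is optimal.

\section{A special case: the minimum vertex cover problem}

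A vertex cover of a graph is a set of vertices that meets every edge. The following formulation is that of [5, Section 5].

\head{Corollary 3.} Let $\A$ be the adjacency matrix of a simple graph on $I$, and let $\bb=\mathbf 0$ and $\cc=-\mathbf 1$. The optimal solutions of Problem \eqref{problem} are exactly the binary vectors whose zero positions form a minimum vertex cover.

\head{Proof.} By Corollary 2, optimal solutions exist and are all binary. The constraints say that $\min\{x_i,x_j\}=0$ for every edge $\{i,j\}$, that is, that $C=\{j:x_j=0\}$ is a vertex cover. For binary $\x$, the objective value is $|C|-n$. \hfill$\square$

\section{Numerical example}

\noindent\textbf{Example 1.} Take
\[
\A=\begin{bmatrix}
0.2&0.1&0.3&0.5\\
0.1&0.4&0.8&0.3\\
0.5&0.2&0.4&0.1\\
0.9&0.7&0.7&0.3
\end{bmatrix},\qquad
\bb=\begin{bmatrix}0.2\\0.4\\0.4\\0.6\end{bmatrix},\qquad
\cc=\begin{bmatrix}1\\-2\\1\\-1\end{bmatrix}.
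\]
Definition 2 gives $P_i=\{i\}$ for $i\le3$, $P_4=\{1,2,3\}$, and $Q_i=\{1,2\}$ for all $i$. Rule A with $(i,j)=(1,3)$ leaves $Q_1=\{1\}$, and Rule B then leaves $P_4=\{2,3\}$. The remaining upper bounds are $\up(1,1)=(0.2,1,1,1)$ and
\begin{align*}
\up(2,1)&=(1,0.4,1,1),&\up(2,2)&=(1,1,0.4,1),\\
\up(3,1)&=(1,1,0.4,1),&\up(3,2)&=(0.4,1,1,1),\\
\up(4,1)&=(1,1,1,0.6),&\up(4,2)&=(0.6,0.6,0.6,1).
\end{align*}
If $p_4=2$, admissibility forces $q_2=2$, and $q_3$ does not affect the cell. If $p_4=3$, it forces $q_2=1$ and $q_3=2$. The feasible region is therefore the union of four cells:
\[
\begin{array}{cc|c|c|c}
p_4&q_4&\LL(p)&\UU(q)&\cc^T\x(p,q)\\ \hline
2&1&(0.2,0.6,0.4,0.6)&(0.2,1,0.4,0.6)&-2.0\\
2&2&(0.2,0.6,0.4,0.6)&(0.2,0.6,0.4,1)&-1.6\\
3&1&(0.2,0.4,0.6,0.6)&(0.2,0.4,1,0.6)&-0.6\\
3&2&(0.2,0.4,0.6,0.6)&(0.2,0.4,0.6,1)&-1.0
\end{array}
\]
By Theorem 2, the vector $(0.2,1,0.4,0.6)$ is optimal, with value $-2$.

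\section{Conclusion}

The cell decomposition of Ghodousian and Mollakazemiha follows from the two equivalences \eqref{lower} and \eqref{upper}. The first supplies the lower endpoints and the second supplies the upper endpoints. The three types of equations need no separate resolution, since they differ only in which bounds are redundant. The proof of Theorem 1 uses only the order of $[0,1]$, so it holds over any bounded chain.

\section*{References}

\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

[1] E. Czoga{\l}a, J. Drewniak, W. Pedrycz, Fuzzy relation equations on a finite set, Fuzzy Sets and Systems 7 (1982) 89--101.

[2] S. C. Fang, G. Li, Solving fuzzy relation equations with a linear objective function, Fuzzy Sets and Systems 103 (1999) 107--113.

[3] S. Freson, B. De Baets, H. De Meyer, Linear optimization with bipolar max-min constraints, Information Sciences 234 (2013) 3--15.

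[4] A. Ghodousian, E. Khorram, Linear optimization with an arbitrary fuzzy relational inequality, Fuzzy Sets and Systems 206 (2012) 89--102.

[5] A. Ghodousian, M. Mollakazemiha, Solving linear objective optimization problem subjected to novel max-min fuzzy relational equalities as a generalization of the vertex cover problem, arXiv:2309.12185 (2023).

[6] M. Higashi, G. J. Klir, Resolution of finite fuzzy relation equations, Fuzzy Sets and Systems 13 (1984) 65--82.

[7] P. Li, Q. Jin, On the resolution of bipolar max-min equations, Kybernetika 52(4) (2016) 514--530.

[8] J.-L. Marichal, Weighted lattice polynomials, arXiv:0706.0570 (2007).

[9] E. Sanchez, Resolution of composite fuzzy relation equations, Information and Control 30 (1976) 38--48.

\endgroup

\end{document}
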